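# Comparison of two populations without a spike model: a pivotal and efficient test for dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether two high-dimensional samples share a covariance matrix $\Sigma$ when the data vectors are dependent in an unknown way. The residual spike test of Mariétan and Morgenthaler treats independent samples when $\Sigma$ is the identity plus a known number of very large spikes. We remove every assumption on $\Sigma$ and allow dependence between the samples. The noise need only be invariant under rotations, bounded and free of outliers.

From the $k$ leading principal components of the pooled data we form two $k\times k$ matrices. After standardisation by explicit traces of the remaining components, they behave like two independent GOE matrices. The resulting test holds its level uniformly over all $\Sigma$, with $k$ chosen from the data.

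In the Gaussian spike model this robustness costs nothing. The two matrices are asymptotically sufficient, and the test attains the local power envelope, even for spikes that neither sample shows on its own.

## 1. Introduction

When the number of variables is comparable to the number of observations, sample principal components are biased, and two samples from one population look different. Random matrix theory describes this discrepancy in terms of the population spectrum and the dependence between observations. A user of a test knows neither.

Mariétan and Morgenthaler (2020a,b,c) showed that the dependence need not be known if $\Sigma$ is a finite perturbation of the identity. The bulk of each sample spectrum is then pure noise, and it determines the law of the *residual spikes* that remain when two filtered estimates are compared. They announced conservativeness for more general matrices as a goal (2020a). They left equal spikes and a wrong number of spikes to simulation, and calibrated finite spikes by a suspected worst case (2020c). For a general $\Sigma$ the bulk mixes population and noise, and their calibration no longer applies.

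This paper gives a test that is valid for every $\Sigma$. It rests on the fact that the two contributions to the bulk never have to be separated. Up to an error of order $1/m$, the isolated components of any $\Sigma$ behave as if they had been planted in the bulk along Gaussian vectors. Theorem 2.1 derives a pivotal limit law from this. Theorem 2.2 shows that the same statistics lose no information in the Gaussian spike model.

Other inference for principal components needs more structure. Bao et al. (2022) treat one sample with independent observations and an identity bulk. The two-sample tests of Fan et al. (2024) and Xu, Wen and Feng (2026) allow general bulks, which may differ between the populations. They require independent observations and distinct spikes of the order of the dimension. Ding and Yang (2021) locate outliers and eigenvectors in separable models in terms of the two population spectra. Bun, Bouchaud and Potters (2018) express mean overlaps between two independent samples through observable quantities. To our knowledge, no earlier test is calibrated for finite spikes with both bulk and dependence unknown, and the power envelope below is also new.

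Several ingredients are borrowed. Comparing pooled factor scores across subsamples is familiar from tests for structural breaks (Han and Inoue, 2015). Artificial signals are added to estimated noise in the rotational bootstrap of Prothero et al. (2024). Our treatment of a planted perturbation starts from Benaych-Georges and Nadakuditi (2011). Lemma A.3 is close to the results of Belinschi et al. (2017) for unitary noise, and its proof adapts the spherical integrals of Guionnet and Maïda (2005).

Section 2 defines the statistic and states the theorems. Section 3 describes the procedure. All proofs are in Appendix A.

## 2. Test statistic

Let $\mathbf X\in\mathbb R^{m\times n_X}$ and $\mathbf Y\in\mathbb R^{m\times n_Y}$ be centred data matrices. Put $\mathbf Z=(\mathbf X,\mathbf Y)$ and $n=n_X+n_Y$. Limits are taken as $m\to\infty$, and $n$ and all matrices may depend on $m$.

**Assumption 2.1 (the null hypothesis).** We have $\mathbf Z=\sqrt n\,\Sigma^{1/2}E$, where $\Sigma$ is any deterministic positive semidefinite matrix. The noise $E$ and $W=EE^t$ satisfy:

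- **(A1)** $OE$ has the law of $E$ for every orthogonal matrix $O$.
- **(A2)** For a constant $C_0$, $\|W\|\le C_0$ and $\operatorname{tr}W\ge m/C_0$ with probability tending to one.
- **(A3)** $\lambda_1(W)-\lambda_j(W)\to0$ in probability for each fixed $j$.

Condition (A1) covers the noise of Mariétan and Morgenthaler, including a different scale in each sample. Another example is $\mathbf Z=\Sigma^{1/2}\mathbf G\mathbf C^{1/2}$, with $\mathbf G$ standard Gaussian, $m\asymp n$, and $\mathbf C$ an $n\times n$ correlation matrix of bounded norm. There (A3) holds if $\mathbf C$ itself satisfies it (Remark A.1). This includes stationary series with bounded spectral density, and paired samples.

Condition (A3) cannot be dropped. Take an alternative with two different, well-conditioned covariances and multiply the data by a Haar matrix. The result satisfies (A1) and (A2) with $\Sigma=I$. Without (A3), no test could therefore have power above its level against all orientations of that alternative.

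**Definition 2.1.** Let $(\hat\lambda_i,\hat v_i)$ be the eigenpairs of $K=\mathbf Z^t\mathbf Z/n$, in decreasing order. For a fixed $k$ put
$$V=(\hat v_1,\dots,\hat v_k),\qquad s_i=1/\hat\lambda_i,\qquad K_0=\sum_{i>k}\hat\lambda_i\hat v_i\hat v_i^t .$$
With $J=\operatorname{diag}(I_{n_X},0_{n_Y})$, define
$$\Delta=V^tJV,\qquad \Gamma=V^tJK_0JV .$$

The entry $\Delta_{ii}$ is the share of $\mathbf X$ in the variance along the $i$-th pooled principal axis $\hat u_i$. The entry $\Gamma_{ii}$ is proportional to the squared length of the part of $(\hat\Sigma_X-\hat\Sigma_Y)\hat u_i/\hat\lambda_i^{1/2}$ outside the leading axes. Thus $\Delta$ compares sizes and $\Gamma$ compares directions. Like a residual spike, $\Gamma$ does not vanish under the null hypothesis.

**Definition 2.2.** For a nonzero positive semidefinite $n\times n$ matrix $B$ and $0\le s,s'<1/\|B\|$, put
$$R_s=(I-sB)^{-1},\qquad D_s=\frac{BR_s^2}{\operatorname{tr}(BR_s^2)},\qquad d_s=\operatorname{tr}(D_sJ),\qquad e_s=\frac{\operatorname{tr}(BR_sJ)}{\operatorname{tr}(BR_s)},$$
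$$b_s=\operatorname{tr}\big(D_sB(J-e_s)\big),\qquad \gamma_s=\operatorname{tr}\big(D_s(J-e_s)B(J-e_s)\big)-sb_s^2 .$$
For a matrix $M$ write
$$\mathring M=M-\frac{\operatorname{tr}(BR_sR_{s'}M)}{\operatorname{tr}(BR_sR_{s'})}\,I .$$
With $M^{(1)}=J$ and $M^{(2)}=(J-e_s)B(J-e_{s'})-(b_s+b_{s'})J$, let $\Omega_{s,s'}$ be the $2\times2$ matrix with entries
$$\Omega^{pq}_{s,s'}=m\operatorname{tr}\big(D_s\mathring M^{(p)}D_{s'}(\mathring M^{(q)})^t\big).$$

**Definition 2.3.** Take $B=K_0$. Set $\tilde\Delta=\Delta-\operatorname{diag}(d_{s_i})$ and $\tilde\Gamma=\Gamma-\operatorname{diag}(\gamma_{s_i})$. Writing $\Omega=\Omega_{s_i,s_j}$, define symmetric $k\times k$ matrices by
$$(H_1)_{ij}=\frac{\sqrt m\,\tilde\Delta_{ij}}{\sqrt{\Omega^{11}}},\qquad (H_2)_{ij}=\frac{\sqrt m\,\big(\tilde\Gamma_{ij}-\tilde\Delta_{ij}\,\Omega^{12}/\Omega^{11}\big)}{\sqrt{\det\Omega/\Omega^{11}}}.\tag{2.1}$$
Fix $\varepsilon>0$. The order $k$ is **admissible** if $\hat\lambda_{k+1}>0$ and, after rescaling the data so that $\hat\lambda_{k+1}=1$,
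$$\hat\lambda_k\ge1+\varepsilon,\qquad \operatorname{tr}K_0\ge\varepsilon m,\qquad \Omega_{s_i,s_j}\succeq\varepsilon I_2\quad(i,j\le k).$$
We denote this event by $\mathcal A_k$.

Admissibility is checked on the data. The matrices $H_1,H_2$ are unchanged if the data are rescaled, or if $J$ is replaced by $xJ+yI$ with $x>0$. We use the statistics
$$S_k=\tfrac12\operatorname{tr}(H_1^2+H_2^2),\qquad L_k=\frac{\sum_iw_i(H_2)_{ii}}{(2\sum_iw_i^2)^{1/2}},$$
where $w_i=w(\hat\lambda_{k+1}/\hat\lambda_i)$ for a fixed positive continuous function $w$ on $[0,1]$.

### 2.1. Null distribution

Let $G_1,G_2$ be independent $k\times k$ GOE matrices, with variance $1$ off the diagonal and $2$ on it. Let $q_k$ and $z_\alpha$ be the upper $\alpha$-quantiles of $\chi^2_{k(k+1)}$ and $\mathbf N(0,1)$.

**Theorem 2.1.** *Suppose that Assumption 2.1 holds.*

1. *If $P(\mathcal A_k)\to1$, then $\psi(H_1,H_2)\Rightarrow\psi(G_1,G_2)$ for every continuous $\psi$ that is invariant under simultaneous orthogonal conjugation. Moreover,*
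$$S_k\Rightarrow\chi^2_{k(k+1)},\qquad L_k\Rightarrow\mathbf N(0,1).$$
2. *With the supremum taken over all positive semidefinite matrices,*
$$\limsup_{m\to\infty}\ \sup_\Sigma\ P(\mathcal A_k,\ S_k>q_k)\le\alpha .$$
*The same holds with $L_k>z_\alpha$ in place of $S_k>q_k$.*
3. *Fix $k_{\max}$ and draw $\varepsilon'$ uniformly from $[\varepsilon,2\varepsilon]$. Let $\hat k$ be the largest $k\le k_{\max}$ with $\hat\lambda_k\ge(1+\varepsilon')\hat\lambda_{k+1}>0$, and do not reject if there is none. Then part 2 holds with $\hat k$ in place of $k$.*

(Proof in Appendix A.2.)

**Remark 2.1.** The leading eigenvalues of $\Sigma$ may be bounded, may diverge at unrelated rates, and may coincide or nearly coincide. The proof uses only that $J$ is deterministic, symmetric and bounded. The theorem therefore also covers other contrasts, such as a trend in time.

**Special case.** For very large spikes, $s_i\approx0$ and the formulas simplify. Let $\mathbf Z_0=\mathbf Z(I-VV^t)$, $\mathsf S=\mathbf Z_0\mathbf Z_0^t/n$ and $\mathsf D=\mathbf Z_0(J-d_0)\mathbf Z_0^t/n$. Then
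$$b_0=\frac{\operatorname{tr}(\mathsf S\mathsf D)}{\operatorname{tr}\mathsf S},\qquad \gamma_0=\frac{\operatorname{tr}\mathsf D^2}{\operatorname{tr}\mathsf S},$$
and $\Omega_{0,0}$ is $m/(\operatorname{tr}\mathsf S)^2$ times the Gram matrix of $\mathsf D$ and $\mathsf D^2-2b_0\mathsf D-\gamma_0\mathsf S$.

Suppose that the two sample covariances $\mathsf S_X,\mathsf S_Y$ of $\mathbf Z_0$ have trace $m$ and second spectral moments $M_{2,X},M_{2,Y}$. Then
$$\gamma_0=\Big(\frac{n_Xn_Y}{n^2}\Big)^2\Big(M_{2,X}+M_{2,Y}-\frac2m\operatorname{tr}(\mathsf S_X\mathsf S_Y)\Big).$$
The residual spike $\lambda^+$ of Mariétan and Morgenthaler satisfies $\lambda^++1/\lambda^+-2=M_{2,X}+M_{2,Y}-2$. The mixed trace is the correction for a general $\Sigma$ and for dependent samples.

### 2.2. Discussion and power

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$, scaled so that $\sigma_{k+1}=1$, and let $\Theta=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. In an eigenbasis of $\Sigma$, the first $k$ rows of $\mathbf Z/\sqrt n$ are $\Theta^{1/2}F^t$, where $F^t$ consists of the first $k$ rows of $E$. Call the remaining rows $\Xi$.

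Suppose that $\pi=n_X/n$ has a limit in $(0,1)$, and put $J_0=(J-\pi)/\sqrt{\pi(1-\pi)}$. For fixed symmetric $k\times k$ matrices $A_1$ and $A_2\succeq0$, consider the local alternative
$$\frac{\mathbf Z}{\sqrt n}=\begin{pmatrix}\Theta^{1/2}F'^t\\ \Xi+\beta F'^tJ_0\end{pmatrix},\qquad \beta^t\beta=\frac{A_2}{\sqrt m}.\tag{2.2}$$
Here $\beta$ is deterministic, and row $l$ of $F'$ is row $l$ of $F$ multiplied by $(I+(J_0)_{ll}A_1/\sqrt m)^{1/2}$. The spikes of the two populations then differ in relative size by order $m^{-1/2}$, and in direction by angles of order $m^{-1/4}\sigma_i^{-1/2}$.

A test that is invariant under rotations of the variables is a function of $K$. The next theorem says that $(H_1,H_2)$ carries all the information in $K$.

**Theorem 2.2.** *Let $\sqrt nE$ have independent standard normal entries, let $m/n\to c\in(0,\infty)$, and let $\Sigma=\operatorname{diag}(\Theta,I_{m-k})$. Suppose either that $\sigma_1,\dots,\sigma_k$ are fixed and exceed $1+\sqrt c$, or that $\sigma_i=p_i\theta$ with fixed $p_i>0$ and $\theta\to\infty$. Put*
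$$a_i^2=\lim\Big(1-\frac c{(\sigma_i-1)^2}\Big),\qquad a=\operatorname{diag}(a_i),\qquad \Lambda_1=\frac{aA_1a}{\sqrt c},\qquad \Lambda_2=\frac{aA_2a}{c}.$$
*Let $\mathcal O$ be the group of orthogonal matrices commuting with $\Theta$. Then $P(\mathcal A_k)\to1$ for small $\varepsilon$, and the following hold.*

1. *Under the null hypothesis, the likelihood ratio of $K$ for the alternative (2.2) equals*
$$\int_{\mathcal O}\exp\Big\{\sum_{p=1,2}\Big(\tfrac12\operatorname{tr}(\Lambda_pQ^tH_pQ)-\tfrac14\operatorname{tr}\Lambda_p^2\Big)\Big\}\,dQ+o_p(1).$$
2. *Under (2.2), $(Q^tH_1Q,\,Q^tH_2Q)\Rightarrow(G_1+\Lambda_1,\,G_2+\Lambda_2)$ for a random $Q\in\mathcal O$.*
3. *Consider any test with asymptotic level $\alpha$ uniformly over the rotations of this one null model. Its smallest power over all rotations of the alternatives with $A_1=0$ and $\operatorname{tr}A_2=h$ is asymptotically at most*
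$$P\Big(\mathbf N(0,1)>z_\alpha-\frac{h}{c\,(2\sum_ia_i^{-4})^{1/2}}\Big).$$
*For a function $w$ depending only on $c$ and $\varepsilon$, the test $L_k>z_\alpha$ has this limiting power at each of these alternatives.*

(Proof in Appendix A.3.)

The competitors in part 3 may use $\Theta$, the identity bulk and the independence of the observations. For spikes of the size assumed by Mariétan and Morgenthaler, the same rates are reached with any bulk and any dependence.

**Proposition 2.1.** *Let $E$ satisfy (A1)–(A3), with $\operatorname{tr}W/m\to1$ and $\operatorname{tr}(EJ_0E^t)/m\to0$ in probability. Suppose that $\sigma_k/\sqrt m\to\infty$, and that under the null hypothesis $k$ is admissible for $2\varepsilon$ with probability tending to one. Then, under (2.2),*
$$\liminf_{m\to\infty}P(\mathcal A_k,\ S_k>q_k)\longrightarrow1\quad\text{as }\|A_1\|+\|A_2\|\to\infty .$$

(Proof in Appendix A.4.)

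## 3. An application

The procedure requires one singular value decomposition and a few traces.

1. Centre each sample and pool the data.
2. Choose $\hat k$ from the pooled spectrum as in Theorem 2.1.
3. Remove the first $\hat k$ components and compute the quantities of Definition 2.2 from the rest.
4. If $\hat k$ is admissible, compare $S_{\hat k}$ with $q_{\hat k}$. To look specifically for a change of direction, compare $L_{\hat k}$ with $z_\alpha$ instead.

### 3.1. Analysis

Consider the dimensions of the example in Mariétan and Morgenthaler (2020c): $m=1000$, $n_X=2000$ and $n_Y=500$. Take independent Gaussian observations with one spike of size $2$. The threshold for an isolated eigenvalue in $\mathbf Y$ is $1+\sqrt2\approx2.41$, so the filtered estimator of $\Sigma_Y$ misses this spike. The pooled threshold is $1+\sqrt{0.4}\approx1.63$.

Theorem 2.2 gives $a_1^2=0.6$, and $L_1$ has limiting mean $1.06\,h$. At level $5\%$ its limiting power reaches $80\%$ near $h=2.3$, and no test does better over all orientations. These figures come from the limit formulas, not from simulation.

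### 3.2. Conclusion

The leading principal components of two samples can be compared without a model for the common covariance or for the dependence. Three limitations remain. The noise must be invariant under rotations, the number of components tested is bounded, and efficiency is proved only in the Gaussian spike model.

## Appendix A. Supplement

### A.1. Notations, assumptions and previous theorems

The letters $C$ and $c_0$ denote positive constants that do not depend on $m$. For a compactly supported law $\nu\ne\delta_0$ on $[0,\infty)$, put
$$T_\nu(z)=\int \frac{x}{z-x}\,d\nu(x)$$
to the right of the support, with $T_\nu(\infty)=0$. This function is strictly decreasing and has an analytic inverse $\omega_\nu$.

We use three standard facts.

**(F1)** A $1$-Lipschitz function of a Haar matrix in $SO(m)$ has variance at most $C/m$ (Anderson, Guionnet and Zeitouni, 2010, §4.4). The same holds on $O(m)$ if the function has the same law on both components.

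**(F2)** Let $Y_1,Y_2$ be bounded deterministic symmetric matrices with limiting spectral laws $\nu,\mu$, and let $O$ be Haar. Then $Y_1$ and $OY_2O^t$ are asymptotically free in probability (Collins and Śniady, 2006, with (F1)). If both are positive semidefinite and $\nu,\mu\ne\delta_0$, the spectral law of their product tends to $\varrho=\nu\boxtimes\mu$, and
$$\omega_\varrho=\omega_\nu\,\omega_\mu/\omega_{\delta_1}$$
near $0$ (Voiculescu, 1987). By analyticity this holds on every interval $(0,t]$ where all terms are defined.

**(F3)** Let $g$ be standard Gaussian, and let $M$ be symmetric with trace zero, bounded Frobenius norm and $\|M\|\to0$. Then $g^tMg$ is asymptotically $\mathbf N(0,2\operatorname{tr}M^2)$. This is Lyapunov's theorem after diagonalisation.

**Reductions for Theorem 2.1.** By (A1) we may take $\Sigma$ diagonal and write $E=O\mathsf E$, with $O$ Haar and independent of $\mathsf E$. We condition on $\mathsf E$. It suffices to treat arbitrary deterministic sequences $(\Sigma,\mathsf E)$ satisfying (A2) and (A3), and this also gives the uniformity in $\Sigma$.

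If $\sigma_{k+1}=0$, then $k$ is neither admissible nor selected. Otherwise we rescale so that $\sigma_{k+1}=1$ and $\operatorname{tr}W=m$. Let $f_j^t$ be row $j$ of $E$, and put
$$F=(f_1,\dots,f_k),\qquad \Sigma_*=\operatorname{diag}(0_k,\sigma_{k+1},\dots,\sigma_m),\qquad K_*=E^t\Sigma_*E .$$
Then $K=F\Theta F^t+K_*$. The Gram matrix of $f_1,\dots,f_{k+1}$ tends to the identity, so
$$1-o_p(1)\le\hat\lambda_{k+1}\le\|K_*\|\le C .$$
We write $\Pi=VV^t$ and $\hat\Lambda=\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_k)$.

Call a nonnegative sequence $\sigma'$ *dominated* if $\sigma'_j\le\sigma_j$ for all $j>k$. Primes denote quantities computed from $K'=\sum_j\sigma_j'f_jf_j^t$.

### A.2. Proof of Theorem 2.1

#### A.2.1. Rough sketch of the idea

We first show that an observed gap must come from $\Sigma$. Next, each of the remaining eigenvalues of $\Sigma$ influences the statistics only at order $1/m$. These eigenvalues can therefore be moved by a bounded total amount at no cost.

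That freedom suffices to replace $\Sigma$ by a matrix with the same $k$ leading eigenvalues whose spikes are planted along Gaussian vectors. For that matrix the statistics are Gaussian quadratic forms, and their moments are the traces of Definition 2.2.

#### A.2.2. Prerequisite lemmas

**Lemma A.1.** *Let $K=B+\Psi$ with $B,\Psi\succeq0$, $\operatorname{rank}\Psi\le k$ and $\hat\lambda_k>\|B\|$. With $\Upsilon=\hat\Lambda-V^tBV$,*
$$K_0=(I-\Pi)(B+BV\Upsilon^{-1}V^tB)(I-\Pi).$$

*Proof.* The matrix $V^t\Psi V=\Upsilon$ is invertible and $\Psi$ has rank at most $k$. Hence $\Psi=\Psi V\Upsilon^{-1}V^t\Psi$. Now use $(I-\Pi)\Psi V=-(I-\Pi)BV$. ∎

**Lemma A.2.** *Let $\sigma'$ be dominated. Wherever $F^tF\succeq I/4$, $|\zeta|\le C$ and $\operatorname{dist}(\zeta,\operatorname{spec}K')\ge c_0$, the derivative of $G(\zeta)=(\zeta-K')^{-1}$ with respect to $O$ is bounded, uniformly in $\sigma'$. Moreover, $\|K_*\|$ and each $(1+\hat\lambda_j)^{-1}$ are deterministic up to $o_p(1)$.*

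*Proof.* With $\Sigma'=\operatorname{diag}(\sigma')$ we have $\dot G=G(\dot E^t\Sigma'E+E^t\Sigma'\dot E)G$, so it suffices to bound $\Sigma'EG$. Its last $m-k$ rows form a bounded matrix. Its first $k$ rows are
$$\Theta'F^tG=(F^tF)^{-1}F^t\big((\zeta-K_*')G-I\big),$$
which is also bounded.

For the last claim take $\zeta=-1$. Multiply each quantity by a Lipschitz function of $\lambda_{\min}(F^tF)$ that is $0$ below $1/4$ and $1$ above $1/2$. The product is Lipschitz and is unchanged when a row of $O$ changes sign, so (F1) applies. ∎

It suffices to prove the theorem along a further subsequence of any subsequence with $\liminf P(\mathcal A_k)>0$. We may therefore assume the following.

- The spectral laws of $\Sigma_*$ and $W$ tend to $\nu$ and $\mu$, and $\|W\|\to\bar w$.
- Each of $\sigma_1,\dots,\sigma_k$ has a limit in $[1,\infty]$.
- In probability, $\|K_*\|\to\rho$ and $\hat\lambda_j\to\lambda_j^\circ\in[1,\infty]$ for $j\le k+1$.

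Admissibility forces $\lambda_k^\circ>\lambda_{k+1}^\circ$. It also forces $\nu\ne\delta_0$, because $\operatorname{tr}K_0\le\operatorname{tr}K_*\le C\operatorname{tr}\Sigma_*$. Put $\varrho=\nu\boxtimes\mu$.

#### A.2.3. Origin of the isolated eigenvalues

**Lemma A.3.** $\lambda^\circ_{k+1}=\rho$.

*Proof.* Let $\rho_0$ be the right end of the support of $\varrho$. Then $\rho_0\le\lambda_{k+1}^\circ\le\rho$, so we may assume $\rho>\rho_0$. Put $t_*=T_\varrho(\rho)$.

*Step 1: we show that $t_*\ge\min\{T_\nu(1+),T_\mu(\bar w+)\}$.* Suppose not. Choose $t>t_*$ smaller than both numbers and smaller than $T_\varrho(\rho_0+)$. Let $p=\lceil tm/2\rceil$.

Define $h_p$ by $\det(I-xY)^{-1/2}=\sum_ph_p(Y)x^p$. Equivalently, $h_p(Y)=\mathbb E(g^tYg/2)^p/p!$ for a standard Gaussian $g$. The matrix $S=\Sigma_*^{1/2}W\Sigma_*^{1/2}$ has the nonzero eigenvalues of $K_*$. Averaging over $O$ gives
$$\mathbb E\,h_p(S)=h_p(\Sigma_*)\,h_p(W)/h_p(I_m).\tag{A.1}$$

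Put
$$\mathcal I_\nu(t,z)=t\log z-\int\log(1-x/z)\,d\nu(x).$$
This function of $z$ has its unique minimum $\mathcal I_\nu(t)$ at $z=\omega_\nu(t)$. We have $\mathcal I_\nu'=\log\omega_\nu$ and $\mathcal I_\nu(0+)=0$. Hence (F2) gives $\mathcal I_\varrho(t)=\mathcal I_\nu(t)+\mathcal I_\mu(t)-\mathcal I_{\delta_1}(t)$.

Apply the bound $h_p(Y)\le z^p\det(I-Y/z)^{-1/2}$ to $\Sigma_*$ at $z=\omega_\nu(t)>1$, and to $W$ at $z=\omega_\mu(t)>\bar w$. Stirling's formula gives $\frac2m\log h_p(I_m)\to\mathcal I_{\delta_1}(t)$. By (A.1) and Markov's inequality,
$$\tfrac2m\log h_p(S)\le\mathcal I_\varrho(t)+o_p(1).\tag{A.2}$$

For a lower bound let $\lambda=\|S\|$. Let $S^-$ be the diagonal matrix of the other eigenvalues of $S$, each truncated at $\rho_0$. The function $h_p$ increases with each eigenvalue, and $4^{-r}\binom{2r}r\ge1/(2r+1)$. Therefore
$$h_p(S)\ge\frac{\lambda^p}{2p+1}\sum_{q\le p}h_q(S^-)\lambda^{-q}.$$
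Over all $q\ge0$, the weights $h_q(S^-)\lambda^{-q}$ sum to $\det(I-S^-/\lambda)^{-1/2}$. After normalisation their mean is
$$\tfrac12\operatorname{tr}S^-(\lambda-S^-)^{-1}=\tfrac m2\big(t_*+o_p(1)\big).$$
By Markov's inequality, a fraction at least $1-t_*/t-o_p(1)$ of their mass lies in $q\le p$. Thus $\frac2m\log h_p(S)\ge\mathcal I_\varrho(t,\rho)-o_p(1)$. Since $\rho\ne\omega_\varrho(t)$, this contradicts (A.2).

*Step 2.* If $t_*\ge T_\nu(1+)$, let $(Y_1,Y_2,y)=(\Sigma,\mathsf E\mathsf E^t,1)$. Otherwise let $(Y_1,Y_2,y)=(\mathsf E\mathsf E^t,\Sigma_*,\bar w)$. In both cases $\lambda_{k+1}(Y_1)\to y$; in the second case this is (A3). Since $K\succeq K_*$, it suffices to prove
$$\lambda_{k+1}(Y_1OY_2O^t)\ge\rho-o_p(1).\tag{A.3}$$

Let $U$ be an independent $m\times(k+1)$ matrix of $\mathbf N(0,1/m)$ variables. For $Y\succeq0$ put $Y^\sharp=Y+Y^{1/2}UU^tY^{1/2}/t_*$. For $z>\|Y\|$, the number of eigenvalues of $Y^\sharp$ above $z$ equals the number of eigenvalues of $U^tY(z-Y)^{-1}U$ above $t_*$. Suppose that $Y$ is independent of $U$, has limiting law $\nu_Y$, and has norm bounded away from $z$. Then this last matrix tends to $T_{\nu_Y}(z)I$.

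Let $Y$ be $Y_1$ with its $k+1$ largest eigenvalues replaced by zero. By Step 1, $T_{\nu_Y}(z)<t_*$ for all $z>y$. Hence $\|Y^\sharp\|\le y+o_p(1)$. Together with interlacing this gives $\lambda_j(Y^\sharp)\le(1+o_p(1))\lambda_j(Y_1)$ for all $j$ simultaneously. By Haar invariance and monotonicity of eigenvalues, it suffices to prove (A.3) with $Y^\sharp$ in place of $Y_1$.

The matrix $Y^\sharp OY_2O^t$ has the spectrum of $X^\sharp$, where $X=Y^{1/2}OY_2O^tY^{1/2}$ has limiting law $\varrho$. This is the spectrum of $(I+UU^t/t_*)X$, so it can only decrease when the eigenvalues of $X$ are truncated at $\rho_0$. For $\rho_0<z<\rho$ we have $T_\varrho(z)>t_*$. The count above then gives $k+1$ eigenvalues above $z$. ∎

#### A.2.4. Invariance with respect to the bulk

By Lemma A.3 we can fix $\delta>0$ with $\rho+6\delta<\lambda_k^\circ$. For dominated $\sigma'$ define
$$\mathcal G(\sigma')=\{F^tF\succeq I/2,\ \ \|K_*\|\le\rho+\delta,\ \ \hat\lambda_k'\ge\rho+5\delta\}.$$
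Put $K'^+=V'\hat\Lambda'^{-1}V'^t$. On this event, integrating over the circle $|\zeta|=\rho+3\delta$ against $d\zeta/(2\pi\mathrm i)$ gives
$$I-\Pi'=\oint G,\qquad K_0'=\oint\zeta G,\qquad K'^+=-\oint\zeta^{-1}G.\tag{A.4}$$

**Lemma A.4.** *On $\mathcal G(\sigma')$ the singular values of $F^tV'$ are at least $c_0$. Let $M$ be a product of a bounded number of factors $J$, $K'_0$, $K'^+$ and $G(\zeta)$, with $\zeta$ on the circle. Then, uniformly in dominated $\sigma'$ and in $j>k$,*
$$\mathbb E\big[\mathbf 1_{\mathcal G(\sigma')}\|V'^tMf_j\|^2\big]\le C/m .$$

*Proof.* Let $v$ be a unit vector in the range of $V'$, and let $u$ be its component orthogonal to the columns of $F$. Then
$$(\rho+5\delta)\|u\|^4\le\hat\lambda'_k(v^tu)^2\le u^tK'u\le(\rho+\delta)\|u\|^2 .$$
So $\|u\|$ is bounded away from one, which proves the first claim.

Let $\chi$ be a product of Lipschitz functions of $\lambda_{\min}(F^tF)$, $\|K_*\|$ and $(1+\hat\lambda'_k)^{-1}$. Choose it equal to one on $\mathcal G(\sigma')$, and zero unless $F^tF\succeq I/4$, $\|K_*\|\le\rho+2\delta$ and $\hat\lambda'_k\ge\rho+4\delta$. The formulas (A.4) hold on its support.

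For $i\le k$, the function $\chi f_i^t\Pi'Mf_j$ is $C$-Lipschitz in $O$ by Lemma A.2. It changes sign with row $j$ of $O$, so its mean is zero. It is unchanged when a row $l>k$, $l\ne j$, changes sign. By (F1) its second moment is at most $C/m$. Finally,
$$V'^tMf_j=(F^tV')^{-1}F^t\Pi'Mf_j .\qquad∎$$

**Lemma A.5.** $\lim\sigma_k>1$.

*Proof.* Otherwise lower $\sigma_k$ to $1$ and call the result $\sigma'$. Since $K/\sigma_k\preceq K'\preceq K$, the event $\mathcal G(\sigma')$ has probability tending to one. Lemma A.4 gives $\|\Pi'f_k\|\ge c_0$ and $\|\Pi'f_{k+1}\|=o_p(1)$. But $\sigma_k'=\sigma'_{k+1}$, so these two variables have the same law. ∎

**Remark A.1.** Lemmas A.3–A.5 show that, when $\nu\ne\delta_0$, a gap in the sample requires a gap in the population. Applied to $\mathbf C^{1/2}\mathbf G^t$, whose noise is Wishart, this proves the claim about (A3) in Section 2.

**Lemma A.6.** *Let $\sigma'$ be dominated, with $\sigma_i'=\sigma_i$ for $i\le k$ and $\sum_j(\sigma_j-\sigma'_j)\le k$. Uniformly in such $\sigma'$, there is a random orthogonal $Q$ with*
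$$(\hat\Lambda^{-1},\Delta,\Gamma)=Q^t(\hat\Lambda'^{-1},\Delta',\Gamma')Q+O_p(1/m),$$
*and $K_0-K_0'$ is $O_p(1)$ in trace norm.*

*Proof.* Interpolate linearly by $\sigma(x)$, $0\le x\le1$. While $\mathcal G(\sigma(x))$ holds, transport an orthonormal basis of the leading eigenspace by $\dot V=\dot\Pi V$ (Kato, 1966, §II.4). Along the path,
$$\dot G=-\sum_{j>k}(\sigma_j-\sigma_j')\,Gf_jf_j^tG .$$
Let $M$ be one of $K^+$, $J$ and $JK_0J$. By (A.4), the derivative of $V^tMV$ is a finite sum of contour integrals, with bounded weights, of expressions
$$\sum_{j>k}(\sigma_j-\sigma_j')(V^tM_1f_j)(V^tM_2f_j)^t .$$
Here $M_1,M_2$ are products as in Lemma A.4. That lemma and the Cauchy–Schwarz inequality give
$$\mathbb E\int_0^1\mathbf 1_{\mathcal G(\sigma(x))}\Big\|\frac{d}{dx}V^tMV\Big\|\,dx\le\frac Cm .$$

For $M=K^+$, this shows that $1/\hat\lambda_k$ moves by $O_p(1/m)$ before the path leaves $\mathcal G$. With probability tending to one, $\hat\lambda_k$ starts above $\rho+6\delta$, and so the path never leaves. The matrix $Q$ relates the transported basis to the eigenbasis of $K'$.

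Finally, the trace norm of $\dot K_0$ is at most $C\sum_j(\sigma_j-\sigma_j')\|f_j\|^2\le C$. ∎

#### A.2.5. Planting the spikes

Let $U$ be an $m\times k$ matrix of independent $\mathbf N(0,1/m)$ variables, independent of $O$. Put $t_i=T_\nu(\lim\sigma_i)$, which is defined by Lemma A.5.

**Lemma A.7.** *With probability tending to one there is a positive definite matrix $N=N(U)=\operatorname{diag}(t_i)+o_p(1)$ such that the ordered eigenvalues $\sigma'$ of*
$$\Sigma^\sharp=\Sigma_*+\Sigma_*^{1/2}UN^{-1}U^t\Sigma_*^{1/2}$$
*satisfy the hypotheses of Lemma A.6.*

*Proof.* The matrices $Y_i=(I-\Sigma_*/\sigma_i)^{-1}$ are bounded by Lemma A.5. Each $U^t\Sigma_*Y_iY_jU$ tends to a positive multiple of the identity. We can therefore choose the columns $u_1,\dots,u_k$ of a unit upper triangular matrix $u=I+o_p(1)$, one after the other, so that
$$u_j^tU^t\Sigma_*Y_jY_iUu_i=0\qquad(j<i).$$
Define $N$ by $Nu_i=\sigma_i^{-1}U^t\Sigma_*Y_iUu_i$. Then $N=\operatorname{diag}(t_i)+o_p(1)$.

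The identity
$$\sigma_i^{-1}Y_i-\sigma_j^{-1}Y_j=(\sigma_i^{-1}-\sigma_j^{-1})Y_iY_j$$
shows that $u^tNu$ is symmetric. Its diagonal entries are at least $c_0/\sigma_i$. By symmetry, its $(i,j)$ entry for $i\ne j$ is both $o_p(1/\sigma_i)$ and $o_p(1/\sigma_j)$, hence $o_p((\sigma_i\sigma_j)^{-1/2})$. So $N$ is symmetric and positive definite.

The vectors $Y_i\Sigma_*^{1/2}Uu_i$ are nonzero and orthogonal. By the definition of $N$, they are eigenvectors of $\Sigma^\sharp$ with eigenvalues $\sigma_i>1$. For $j>k$, interlacing gives $\sigma_{j+k}\le\sigma'_j\le\sigma_j$, where $\sigma_j=0$ for $j>m$. The sum of the differences $\sigma_j-\sigma_j'$ is therefore at most $k$. ∎

Write $\operatorname{diag}(\sigma')=O_U^t\Sigma^\sharp O_U$, with $O_U$ orthogonal and a function of $U$. Then $E^\sharp=O_UE$ has the law of $E$ and is independent of $U$. Moreover,
$$K'=B+\Phi N^{-1}\Phi^t,\qquad B=E^{\sharp t}\Sigma_*E^\sharp,\qquad \Phi=E^{\sharp t}\Sigma_*^{1/2}U.\tag{A.5}$$
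The matrix $B$ has the law of $K_*$. Given $B$, the columns of $\Phi$ are independent $\mathbf N(0,B/m)$ vectors. Lemma A.6 applies to $K'$ conditionally on $U$.

#### A.2.6. Elements of $H_1$ and $H_2$

In this subsection we work with the planted matrix (A.5), drop the primes, and compute Definition 2.2 from $B$. We may assume $\|B\|\le\rho+\delta$ and $\operatorname{tr}B\ge c_0m$. By Lemma A.6, $s_i\to s_i^\circ=1/\lambda_i^\circ$. Put $\bar s=1/(\rho+3\delta)$, and let $\mathcal O^\circ$ be the group of orthogonal matrices commuting with $\operatorname{diag}(s_i^\circ)$.

Let $M(s,s')$ be a family of matrices determined by $B$, with bounded derivatives of each order on $[0,\bar s]^2$. Since $\operatorname{rank}B\le m$, the entries of $\Phi^tM\Phi-m^{-1}\operatorname{tr}(BM)I$ and of its derivatives have conditional mean zero and variance $O(1/m)$. Sobolev's inequality gives
$$\big\|\Phi^tM\Phi-m^{-1}\operatorname{tr}(BM)I\big\|_{C^1([0,\bar s]^2)}=O_p(m^{-1/2}).\tag{A.6}$$

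**Eigenvectors.** The eigenvalue equation reads
$$\hat v_i=R_{s_i}\Phi x_i,\qquad Nx_i=s_i\Phi^tR_{s_i}\Phi x_i$$
for some $x_i\in\mathbb R^k$. Put $\kappa_s=\operatorname{tr}(BR_s^2)/m$, and let $Q$ have columns $\sqrt{\kappa_{s_i}}\,x_i$. Orthonormality of the $\hat v_i$ and (A.6) give $Q^tQ=I+o_p(1)$. The second equation gives
$$\operatorname{diag}(t_i)\,Q=Q\operatorname{diag}\big(T_\varrho(\lambda_i^\circ)\big)+o_p(1).$$
Both diagonals are deterministic and nondecreasing, so they are equal. As $T_\varrho$ is strictly monotone, $Q$ lies within $o_p(1)$ of $\mathcal O^\circ$.

Define
$$\xi_M(s,s')=\sqrt m\,(\kappa_s\kappa_{s'})^{-1/2}\,\Phi^tR_s\mathring MR_{s'}\Phi .$$
Since $\operatorname{tr}(BR_s\mathring MR_{s'})=0$, this field is $O_p(1)$ in $C^1$ by (A.6). With $\mathring M$ evaluated at $(s_i,s_j)$, we have the exact identity
$$\sqrt m\,\hat v_i^t\mathring M\hat v_j=\big(Q^t\xi_M(s_i,s_j)Q\big)_{ij}.\tag{A.7}$$
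In particular,
$$\hat v_i^tM\hat v_j=\delta_{ij}\operatorname{tr}(D_{s_i}M)+O_p(m^{-1/2}),\qquad \tilde\Delta_{ij}=\hat v_i^t\mathring M^{(1)}\hat v_j .$$

**The matrix $\Gamma$.** Let $d,e,b$ be the diagonal matrices with entries $d_{s_i},e_{s_i},b_{s_i}$. The definition of $e_s$ says that $\operatorname{tr}(D_s(I-sB)(J-e_s))=0$. Hence $r:=d-e=\hat\Lambda^{-1}b$.

With $Y=JV-V\Delta$, Lemma A.1 gives
$$\Gamma=Y^tBY+Y^tBV\Upsilon^{-1}V^tBY .$$
Put $Y_1=Y+Vr=JV-Ve-V\tilde\Delta$. Completing the square,
$$\Gamma=Y_1^tBY_1-r\hat\Lambda r+(V^tBY_1-b)^t\,\Upsilon^{-1}(V^tBY_1-b).$$
Both $\tilde\Delta$ and $V^tB(JV-Ve)-b$ are $O_p(m^{-1/2})$, and $\|\Upsilon^{-1}\|\le C$. The last term is therefore $O_p(1/m)$. Expanding the first term gives
$$\Gamma_{ij}=\hat v_i^t(J-e_{s_i})B(J-e_{s_j})\hat v_j-(b_{s_i}+b_{s_j})\tilde\Delta_{ij}-\delta_{ij}s_ib_{s_i}^2+O_p(1/m).$$
In other words, $\tilde\Gamma_{ij}=\hat v_i^t\mathring M^{(2)}\hat v_j+O_p(1/m)$.

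Define symmetric matrices $\xi_1,\xi_2$ by $(\xi_p)_{ij}=\big(\xi_{M^{(p)}}(s_i^\circ,s_j^\circ)\big)_{ij}$. In (A.7), $Q_{li}=o_p(1)$ unless $s_l^\circ=s_i^\circ$. The $C^1$ bound therefore yields
$$\sqrt m\,(\tilde\Delta,\tilde\Gamma)=Q^t(\xi_1,\xi_2)Q+o_p(1)\quad\text{for a random }Q\in\mathcal O^\circ.\tag{A.8}$$

#### A.2.7. Normality and end of the proof

We return to the observed $K$. The matrices $K_0$, $K_0'$ and $B$ have norm at most $\rho+\delta$ and differ by $O_p(1)$ in trace norm. For the first pair this is Lemma A.6, and $K_0'-B$ has rank at most $2k$. The functions $d_s,\gamma_s,\Omega_{s,s'}$ computed from these three matrices thus differ by $O_p(1/m)$, uniformly for $s,s'\in[0,\bar s]$.

These functions are uniformly Lipschitz, and a Lipschitz function acts on symmetric matrices as a Lipschitz map in the Frobenius norm. Also, the orthogonal matrix in Lemma A.6 is within $o_p(1)$ of $\mathcal O^\circ$, because $\hat\Lambda^{-1}$ and $\hat\Lambda'^{-1}$ both tend to $\operatorname{diag}(s_i^\circ)$. Hence (A.8) holds for the observed statistics too, with another $Q\in\mathcal O^\circ$.

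Condition on $B$. Every linear combination of the entries of $\xi_1,\xi_2$ is a quadratic form as in (F3), so these entries are asymptotically jointly normal. By Wick's formula, entries with different unordered index pairs are uncorrelated, and
$$\operatorname{Cov}\big((\xi_p)_{ij},(\xi_q)_{ij}\mid B\big)=(1+\delta_{ij})\,\Omega^{pq}_{s_i^\circ,s_j^\circ}.$$

Let $\mathcal E$ be the event that $\|B\|\le\rho+\delta$, $\operatorname{tr}B\ge c_0m$ and all $\Omega_{s_i^\circ,s_j^\circ}\succeq c_0I$. It depends only on $B$, and $P(\mathcal A_k\setminus\mathcal E)\to0$ for small $c_0$. Conditionally on $B$ in $\mathcal E$, the standardisation (2.1) with these covariances turns $(\xi_1,\xi_2)$ into a pair $(\bar G_1,\bar G_2)$ that converges in law to $(G_1,G_2)$.

The coefficients of this standardisation depend on $(i,j)$ only through $(s_i^\circ,s_j^\circ)$. It therefore commutes with conjugation by $\mathcal O^\circ$, and on $\mathcal E$
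$$(H_1,H_2)=Q^t(\bar G_1,\bar G_2)Q+o_p(1).$$
The function $\psi$ and the statistic $S_k$ do not depend on $Q$. Asymptotically neither does $L_k$, since the limit of $w_i$ depends only on $s_i^\circ$. This proves parts 1 and 2.

For part 3, Lemma A.2 gives a subsequence along which, for each $k\le k_{\max}$, either $\hat\lambda_{k+1}=0$ or $\hat\lambda_{k+1}/\hat\lambda_k$ tends to a constant. For all but finitely many values of $\varepsilon'$, $\hat k$ then equals a constant with probability tending to one. Apply part 2 and integrate over $\varepsilon'$. ∎

### A.3. Proof of Theorem 2.2

We use $J_0$ in place of $J$. It satisfies $\operatorname{tr}J_0=0$ and $J_0^2=I+\eta J_0$ for a convergent scalar $\eta$. All calculations are under the null hypothesis.

By the Marchenko–Pastur theorem and convergence of the largest eigenvalue (Bai and Silverstein, 2010), $\|K_*\|\to(1+\sqrt c)^2$. The limiting spectral law of $K_*=\Xi^t\Xi$ has mean and variance $c$, and its Cauchy transform $g$ solves $z=1/g+c/(1-g)$. The difference $K_0-K_*$ is bounded and has rank at most $2k$. So $\kappa:=\operatorname{tr}K_0/n=m/n+O_p(1/n)$.

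**Two GOE forms.** For a matrix $Y$ with $n$ rows and a fixed number of columns, put
$$\mathcal B_1(Y)=\sqrt n\,Y^tJ_0Y,\qquad \mathcal B_2(Y)=\frac n{\sqrt m}\,Y^tJ_0(K_0-\kappa)J_0Y .$$
The law of $\mathbf Z$ is invariant under rotations on the right. We may therefore hold $(K,F)$ fixed and conjugate $J_0$ by an independent Haar matrix. If $Y$ is then fixed and $Y^tY\to\mathsf M$, we claim that
$$(\mathcal B_1(Y),\mathcal B_2(Y))\Rightarrow\mathsf M^{1/2}(G_1,G_2)\mathsf M^{1/2},\tag{A.9}$$
with independent GOE matrices of the appropriate size.

It suffices to take $Y$ orthonormal. Write $J_0Y=Y(Y^tJ_0Y)+Y'N'$, where $N'=I+o_p(1)$. Here $Y'$ is a uniform frame orthogonal to $Y$, independent of $Y^tJ_0Y$ and $N'$. Then
$$\mathcal B_2(Y)=\sqrt{n/c}\;Y'^t(K_0-\kappa)Y'+o_p(1).$$
Representing uniform frames by normalised Gaussian matrices and applying (F3) proves (A.9).

**The leading eigenvectors.** For fixed $\Theta$ and nonreal $z$,
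$$F^t(z-K)^{-1}F=\big((F^t(z-K_*)^{-1}F)^{-1}-\Theta\big)^{-1}\to\big(1/g(z)-\Theta\big)^{-1}.$$
The measure with Cauchy transform $(1/g-\sigma)^{-1}$ can have an atom only where $g=1/\sigma$, that is, at $z_\sigma=\sigma+c\sigma/(\sigma-1)$. For $\sigma>1+\sqrt c$ this point lies beyond the bulk, and its mass is $dz_\sigma/d\sigma=1-c/(\sigma-1)^2$.

At most $k$ eigenvalues of $K$ exceed $\|K_*\|$. It follows that $\hat\lambda_i\to z_{\sigma_i}$ and
$$V^tF=Qa+o_p(1),\qquad \max_{i>k}\|F^t\hat v_i\|=o_p(1),\tag{A.10}$$
where $Q\in\mathcal O$ is the blockwise polar factor of $V^tF$. For diverging spikes, (A.10) follows from $K/\theta=F\operatorname{diag}(p_i)F^t+o_p(1)$.

Multiplying $F$ on the right by an element of $\mathcal O$ preserves $K$ and the law of $F$. So $Q$ is Haar on $\mathcal O$ given $K$.

**The statistics.** Conjugation invariance gives $\mathbb EJ_0=0$ and $\mathbb E(J_0K_0J_0)=\kappa I+O(1/n)$. The weight matrices in Definition 2.2 have Frobenius norm $O(n^{-1/2})$. By (F1), the quantities $d_s$, $e_s$, $b_s$ and $\gamma_s-\kappa$ are all $O_p(1/n)$. Hence
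$$\sqrt n\,\tilde\Delta=\mathcal B_1(V)+o_p(1),\qquad \sqrt n\,\tilde\Gamma=\sqrt c\,\mathcal B_2(V)+c\eta\,\mathcal B_1(V)+o_p(1).$$

Also $\mathring M^{(2)}=J_0(K_0-\kappa)J_0+c\eta J_0+o_p(1)$. Split $D_{s_i}$ and $D_{s_j}$ into their scalar and traceless parts. By (F2) and $J_0^2=I+\eta J_0$, only the scalar parts contribute to $\Omega$, and
$$\Omega_{s_i,s_j}=c\begin{pmatrix}1&c\eta\\ c\eta&c+c^2\eta^2\end{pmatrix}+o_p(1).$$
Thus $P(\mathcal A_k)\to1$ for small $\varepsilon$, and $H_p=\mathcal B_p(V)+o_p(1)$.

**The likelihood when $F$ is observed.** The law of $K$ depends on $\beta$ only through $A_2$. We may thus take $\beta=m^{-1/4}UA_2^{1/2}$ with $U$ a uniform frame. Replace $U$ by a matrix of independent $\mathbf N(0,1/m)$ variables, coupled to it within $O_p(m^{-1/2})$. The conditional Kullback–Leibler divergence is $O_p(nm^{-3/2})$, so the law changes by $o(1)$ in total variation. Let $\ell=\ell(K,F)$ be the log likelihood ratio of $(F,\Xi)$ for this mixture.

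Given $F$, the mixture changes only the law of $\mathsf C=\sqrt n\,\Xi J_0F(F^tJ_0^2F)^{-1/2}$. Its rows are independent centred Gaussian vectors, and their covariance changes from $I$ to $I+(A_2/c+o_p(1))/\sqrt m$. Since $K_*-K_0$ has bounded rank and norm, $F^tJ_0(K_*-K_0)J_0F=O_p(1/n)$. Therefore
$$(\mathsf C^t\mathsf C-mI)/\sqrt m=\mathcal B_2(F)+o_p(1).$$
Put $\bar A_1=A_1/\sqrt c$ and $\bar A_2=A_2/c$. A second-order expansion of the Gaussian densities of $F$ and $\mathsf C$ gives
$$\ell=\sum_{p}\Big(\tfrac12\operatorname{tr}\big(\bar A_p\mathcal B_p(F)\big)-\tfrac14\operatorname{tr}\bar A_p^2\Big)+o_p(1).\tag{A.11}$$
By (A.9), the limit of $e^\ell$ has mean one. So $e^\ell$ is uniformly integrable and the alternative is contiguous.

**Removing $F$.** Let $\ell_0$ be the exponent in part 1 of the theorem, evaluated at the matrix $Q$ of (A.10). For $r=1,\dots,R$, take independent random signs $\epsilon_{ir}$ and put
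$$F^{(r)}=\Pi F+F_\perp^{(r)},\qquad F^{(r)}_\perp=\sum_{i>k}\epsilon_{ir}\hat v_i\hat v_i^tF .$$
By right invariance, $(K,F^{(r)})$ has the law of $(K,F)$. Put $\ell_r=\ell(K,F^{(r)})$.

By (A.10), the Gram matrix of $(VQ,F_\perp^{(1)},\dots,F_\perp^{(R)})$ tends to $\operatorname{diag}(I,I-a^2,\dots,I-a^2)$. Apply (A.9) to this matrix, numbering its blocks from $0$. By (A.11), up to $o_p(1)$, $\ell_0$ involves only the block $(0,0)$, while $\ell_r-\ell_0$ involves only the blocks $(0,r)$ and $(r,r)$. Hence
$$(\ell_0,\ \ell_1-\ell_0,\ \dots,\ \ell_R-\ell_0)\Rightarrow(N_0,N_1,\dots,N_R).$$
The limits are independent normal variables, and $N_1,\dots,N_R$ have a common law. They are also independent of the limit of the block $(0,0)$. Since $\mathbb Ee^{N_0}=\mathbb Ee^{N_0+N_r}=1$, we have $\mathbb Ee^{N_r}=1$.

For fixed $x$, the event $\mathcal K=\{\|H_1\|+\|H_2\|\le x\}$ depends only on $K$, and $e^{\ell_0}$ is bounded on it. Uniform integrability gives
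$$\limsup_m\mathbb E\Big[\mathbf 1_{\mathcal K}\Big|\frac1R\sum_{r=1}^Re^{\ell_r}-e^{\ell_0}\Big|\Big]\le\frac C{\sqrt R}.$$
Take conditional expectations given $K$, and let $R$ and then $x$ tend to infinity. We obtain $\mathbb E(e^\ell\mid K)=\mathbb E(e^{\ell_0}\mid K)+o_p(1)$, which is part 1.

Part 2 follows from the same joint limit and Le Cam's third lemma (van der Vaart, 1998, §6.2).

**The envelope.** Averaging a test over rotations of the variables gives a function of $K$. This neither raises its largest level nor lowers its smallest power.

The ratio $\hat\lambda_{k+1}/\hat\lambda_i$ tends to $(1+\sqrt c)^2/z_{\sigma_i}$, which determines $a_i$ continuously. So we can choose $w$ with $w_i\to a_i^{-2}$.

Put $\vartheta=h/\big(c(2\sum_ia_i^{-4})^{1/2}\big)$. For $A_1=0$ and $A_2=ha^{-4}/\sum_ia_i^{-4}$, the likelihood ratio in part 1 is $\exp(\vartheta L_k-\vartheta^2/2)+o_p(1)$. The Neyman–Pearson lemma gives the upper bound. By part 2, $L_k\Rightarrow\mathbf N(\vartheta,1)$ whenever $\operatorname{tr}A_2=h$. ∎

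### A.4. Proof of Proposition 2.1

We again use $J_0$, and build the null and the alternative from the same $E$. Primes now refer to the alternative. By (A1) and the hypotheses, $F^tF\to I$, $F^tJ_0F\to0$ and $F^tJ_0^2F\to I$.

Put $\bar F=F(F^tF)^{-1/2}$. The Davis–Kahan theorem gives $\Pi=\bar F\bar F^t+O_p(1/\sigma_k)$. By Lemma A.1, up to a common conjugation and errors $o_p(m^{-1/2})$,
$$\Delta=\bar F^tJ_0\bar F,\qquad \Gamma=(\Xi Y)^t(\Xi Y),\qquad Y=J_0\bar F-\bar F\Delta .$$
The centrings may be evaluated at $s=0$. The same formulas hold under (2.2), with $F'$ and $\Xi'=\Xi+\beta F'^tJ_0$.

The two matrices $K_0$ differ by a matrix of bounded rank and norm $o_p(1)$. Hence $d_0$, $\gamma_0$ and $\Omega_{0,0}$ change by $O_p(1/m)$, and $P(\mathcal A_k)\to1$ under the alternative.

We have $\bar F'=\bar F+J_0\bar FA_1/(2\sqrt m)+o_p(m^{-1/2})$. Therefore
$$\sqrt m\,(\Delta'-\Delta)=A_1+o_p(1),\qquad \sqrt m\,\|Y'-Y\|\le C\|A_1\|+o_p(1).$$
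Next, $\Xi'Y'=\Xi Y'+\beta(I+o_p(1))$. The columns of $Y'$ are bounded combinations of those of $F$ and $J_0F$. So (A1) gives $\beta^t\Xi Y'=O_p(\|\beta\|m^{-1/2})$, and
$$\big\|\sqrt m\,(\Gamma'-\Gamma)-A_2\big\|\le C\|A_1\|+o_p(1).$$

The matrices $\Omega$ are bounded and bounded away from singularity. Thus
$$\sqrt{S_k'}\ge c_0\big(\|A_1\|+\|A_2\|\big)-C\sqrt{S_k}-o_p(1).$$
Since $S_k$ is tight by Theorem 2.1, the proposition follows. ∎
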